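# Tight Conditional Lower Bounds for Drone Delivery Parameterized by Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Drone Delivery Problem with selectable starting positions (DDT-SP), agents with individual speeds and movement areas relay a package through a graph as fast as possible. Bartlmae, Hene, Könen and Röglin [ISAAC 2025] parameterized the problem by the treewidth $w$ and the maximum degree $\Delta$ of the agents' intersection graph. Up to polynomial factors, they obtained running times $2^w$ on paths and $f(\Delta,w)$ on general graphs.

We determine how far these bounds can be improved, assuming the primal pathwidth SETH, a consequence of SETH. On paths the base $2$ is optimal, even for unit lengths and any three fixed distinct speeds. On general graphs, for every fixed $\Delta\ge 8$, no base below $\lfloor\Delta/2\rfloor+2$ is possible, even for unit lengths and speeds. We attain exactly this base when a tree decomposition is given and travel times are polynomially bounded integers. For arbitrary travel times we attain base $\Delta+3$. Finally, DDT-SP is W[2]-hard when parameterized by $w$ alone, and under SETH the optimal exponent of the number of vertices is $w\pm O(1)$.

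## 1 Introduction

A delivery drone may be confined to a region by its license or by the terrain. A package then has to be passed from drone to drone, and a planner must decide where the handovers take place. Erlebach, Luo and Spieksma [10] formalized this as the Drone Delivery Problem. We study the variant DDT-SP, in which the planner also chooses where each agent starts.

The problem is hard because an agent that helps in one place is missing in another. Bartlmae, Hene, Könen and Röglin [1] proposed to measure this interference by the treewidth $w$ and the maximum degree $\Delta$ of the *intersection graph* of the movement areas. They gave the first fixed-parameter algorithms and asked for tighter parameter dependencies or for lower bounds such as W-hardness. We give lower bounds together with algorithms that meet them.

**Related Work.** On general graphs, DDT-SP has no polynomial-time approximation with finite ratio unless P = NP [10]. Hardness on grids was shown in [2]. On paths, DDT-SP is the subinterval cover problem of Luo et al. [14], who solve the case of two speeds in polynomial time.

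The closest work is [1]. It proves inapproximability on paths, using an unbounded number of exponentially growing speeds. For $k$ agents, it solves paths in time $O(2^w w^2k)$ and general graphs in time $(w+2)^{O(\Delta+w)}$ times a polynomial. The tables of the second algorithm can also be bounded by $(w\Delta)^{O(w)}$. It gives no lower bound in terms of $w$.

DDT-SP resembles the search for a simple path with forbidden transitions, which is NP-hard [17] and W[1]-hard by pathwidth [4]. In DDT-SP, however, the transition costs at an agent obey the triangle inequality. This creates shortcuts, which are the main obstacle to a tight bound.

**Our Results.** Throughout, $n$ is the number of vertices, and pw-SETH is the primal pathwidth SETH of Lampis [12], stated in Section 2. In Section 3 we show that the path algorithm of [1] has the optimal base.

**Theorem 1.** *Fix three distinct positive rational speeds and $\varepsilon>0$. Unless pw-SETH fails, DDT-SP cannot be solved in time $(2-\varepsilon)^w\operatorname{poly}(n,k)$, even on paths with unit edge lengths and with only these speeds.*

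The reduction runs in polynomial time, so this case is also strongly NP-hard. Strong NP-hardness on paths and the case of three speeds are both listed as open in [1].

In Section 4 we turn to general graphs.

**Theorem 2.** *Fix $\Delta\ge 8$ and $\varepsilon>0$. Unless pw-SETH fails, DDT-SP with intersection graphs of maximum degree at most $\Delta$ cannot be solved in time $(\lfloor\Delta/2\rfloor+2-\varepsilon)^w\operatorname{poly}(n,k)$. This holds even if all lengths and speeds are $1$ and a path decomposition of width $w$ is given.*

**Theorem 3.** *Let a tree decomposition of the intersection graph of width $w$ be given.*

*(a) DDT-SP can be solved in time $(\Delta+3)^w$ times a polynomial in the input size.*

*(b) For fixed $\Delta\ge2$, the base improves to $\lfloor\Delta/2\rfloor+2$ if all travel times are polynomially bounded integers, or if the decomposition is a path decomposition.*

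The instances of Theorem 2 satisfy both conditions of Theorem 3(b). Hence, under pw-SETH and for $\Delta\ge8$, the optimal base in either setting is exactly $\lfloor\Delta/2\rfloor+2$.

Theorem 3(a) also gives time $f(w)\,n^{w+O(1)}k^{O(1)}$ without any degree bound. Our last result shows that the parameter $\Delta$ in [1] is needed and that this exponent is nearly optimal.

**Theorem 4.** *For unit speeds and lengths in $\{0,1\}$, deciding whether the optimal delivery time is $0$ is W[2]-hard when parameterized by $w$. Unless SETH fails, there are no fixed $w\ge6$ and $\varepsilon>0$ for which it can be decided in time $n^{w-4-\varepsilon}k^{O(1)}$ on instances of treewidth at most $w$.*

## 2 Preliminaries

**Setting.** An instance consists of an undirected graph $G$ with nonnegative edge lengths, vertices $s$ and $t$, and $k$ agents. Agent $a$ has a speed and a connected subgraph $G_a$ in which it may move. Its travel time between two vertices of $G_a$ is $d_a(u,v)$. Agents start at vertices of our choice and hand the package over instantly at vertices. The goal is to bring the package from $s$ to $t$ in minimum time.

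**Useful Properties.** A *route* consists of distinct agents $a_1,\dots,a_j$ and vertices $s=u_0,\dots,u_j=t$ with $u_{i-1},u_i\in G_{a_i}$. Its cost is $\sum_i d_{a_i}(u_{i-1},u_i)$. Some optimal schedule uses every agent at most once [10] (see also [1, Section 2]). The optimal delivery time is therefore the minimum cost of a route.

On a path from $s$ to $t$, we may give each edge to the first agent that carries the package across it. A schedule then assigns each edge to an agent that covers it, such that the edges of each agent are consecutive.

**Intersection Graph.** As in [1], this is the multigraph on the agents with one edge between $a$ and $a'$ for each vertex that they share. Degrees count parallel edges. If $G$ is a path, then $w+1$ is the largest number of agents covering one vertex. In general, at most $w+1$ agents cover a vertex, so $\Delta\le wn$. An optimal tree decomposition can be computed in FPT time [5], which gives the bound stated before Theorem 4.

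**Hypotheses.** SETH says that for every $\varepsilon>0$ there is a clause width for which satisfiability with $\nu$ variables cannot be decided in time $O((2-\varepsilon)^\nu)$. The pw-SETH says that for no $\varepsilon>0$ can a 3-CNF formula $\varphi$, given with a path decomposition of its primal graph of width $p$, be decided in time $(2-\varepsilon)^p|\varphi|^{O(1)}$. It follows from SETH and also from the Set Cover Conjecture [12].

We use the following normal form. Each variable occupies an interval of bags. We can therefore assign the variables to $r=p+1$ *registers* so that variables in a common bag get different registers. For each clause choose a bag containing its variables, and sort the clauses $C_1,\dots,C_m$ by these bags. We read $C_j$ as a clause on registers.

Register $i$ is *kept at $j$* if it holds the same variable in the bags of $C_j$ and $C_{j+1}$. A *run* is a sequence $x^1,\dots,x^m\in\{0,1\}^r$ such that $x^j$ satisfies $C_j$, and $x^j_i=x^{j+1}_i$ whenever $i$ is kept at $j$. The formula is satisfiable if and only if a run exists.

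## 3 Drone Delivery on Path Graphs

We must store $r$ bits while only $r+O(1)$ agents overlap. Call the three speeds *slow*, *medium* and *fast*. Nested intervals of slow agents will form one stack of bits, and nested intervals of medium agents another. Each clause is checked while the bits move from one stack to the other and back.

The basic choice, between one faster agent and one slower agent per gap, comes from the critical positions of [1]. Crossing wires at only an additive cost in width is an idea also used for planar cutwidth [11].

### 3.1 Two-Page Systems

**Definition 5.** A *two-page system* is a row of *cells*, each containing one or two *gaps*, ordered from left to right. Cells and gaps are called *sites*. The cells are partitioned into *upper groups*, some of which are designated *hubs*. The gaps are partitioned into *lower groups*.

Each group has a positive integer *height*, which its sites inherit. We require *nesting*: a cell that lies between two cells of a group, but is not in that group, has smaller height than the group. The same is required for gaps.

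A *solution* declares each cell, together with its gaps, *open* or *closed*, such that

- each hub has exactly one closed cell,
- each other upper group has exactly one open cell, and
- each lower group has exactly one closed gap.

**The instance.** Each gap becomes an edge. Two gaps in one cell are joined by a *separator* edge, and consecutive cells are joined by a *wall* edge. The ends of this path are $s$ and $t$. The agents are as follows.

- Each separator and each wall has a fast agent that covers only this edge.
- Each hub has one medium agent, reaching from its first to its last cell.
- Each other upper group has one medium agent for every two consecutive cells of the group. The agent covers both cells and everything between them.
- Each lower group has, in the same way, one slow agent for every two consecutive gaps of the group.

Let $\tau_1>\tau_2>\tau_3$ be the three times per unit length. We subtract $\tau_3$ times the length of the path from the delivery time and divide by $\tau_1-\tau_2$. Fast, medium and slow agents then cost $0$, $\theta$ and $\theta+1$ per unit length, for a rational constant $\theta>0$.

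Let $H$ be the largest height and put $\Lambda=(3+2\theta)H$. Separators have length $2H$. For a cell $c$, let $h_c$ be its height and $g_c$ the sum of the heights of its gaps. Let $\sigma_c=2H$ if $c$ has a separator, and $\sigma_c=0$ otherwise. The gaps of $c$ share equally the total length
$$\ell_c=\Lambda+h_c+\theta\sigma_c-g_c .$$
Note that $0<\ell_c\le 2\Lambda-2H$. Define
$$\operatorname{val}(c)=(\theta+1)\ell_c+g_c=\theta(\ell_c+\sigma_c)+\Lambda+h_c \tag{1}$$
and $\Phi=\sum_c\operatorname{val}(c)$. Walls have length $\Phi/\theta$.

For the analysis, an agent of a group of height $h$ gets the *price* $h$ if it is slow, and $\Lambda+h$ if it is medium. Let $\Pi$ be the sum of all prices. Our systems always contain a hub, so $\Pi>0$.

**Lemma 6.** *The system has a solution if and only if there is a schedule of cost at most $\Phi-\Pi$.*

*Proof.* Given a solution, place the medium agents on the closed cells and the slow agents on the open gaps of their own groups. This is possible because a chain of $j-1$ agents joining $j$ sites can occupy any $j-1$ of them. Fast agents carry the package over the remaining edges. Every priced agent is used once, so by (1) the cost is $\Phi-\Pi$.

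Conversely, take a schedule of cost at most $\Phi-\Pi$. Only fast agents traverse walls, so each slow or medium agent works in at most one cell. Let the *charge* of a cell be the cost of its edges plus the prices of the agents working in it. By nesting, a medium agent in a cell, or a slow agent on a gap, has at least the height of that site. Equality holds only if the site belongs to the agent's group. There are three cases.

1. One medium agent traverses the whole cell, or the cell has one gap and a slow agent traverses it. By (1), the charge is at least $\operatorname{val}(c)$.
2. One slow agent traverses two gaps. The charge is at least $(\theta+1)(\ell_c+2H)>\operatorname{val}(c)$.
3. Different agents traverse the two gaps. On a gap of height $h$, a slow agent contributes at least $(\theta+1)\ell_c/2+h$. A medium agent contributes more than $\theta\ell_c/2+\Lambda\ge(\theta+1)\ell_c/2+h$.

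So the charge is always at least $\operatorname{val}(c)$. It equals $\operatorname{val}(c)$ only if the priced agents in $c$ are either one medium agent from the group of $c$, or one slow agent per gap from the group of that gap.

The cost is the total charge minus the prices of the agents used, which is at least $\Phi-\Pi$. Hence equality holds in every cell, and every priced agent is used. Close exactly the cells served by medium agents. Counting the agents of each group shows that this is a solution. ∎

### 3.2 Encoding a Formula

**Gates.** A *gate* consists of the following seven cells, in this order, with labeled gaps.

| cell | $u$ | $y$ | $z_1$ | $z_2$ | $z_3$ | $z_4$ | $u'$ |
|---|---|---|---|---|---|---|---|
| gaps | U | U | U, IN | IN, X | X, OUT | OUT, U′ | U′ |

For each clause $C_j$, in order, we create a *round* of $2r$ gates. It consists of *ascending* gates for the registers $1,\dots,r$, followed by *descending* gates for the registers $r,\dots,1$.

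Some cells are then deleted and count as never closed. An ascending gate retains $y$ only if its register occurs positively in $C_j$. A descending gate retains $y$ only if its register occurs negatively in $C_j$. The first gate of a round loses $z_1,z_2$, and the last gate loses $z_3,z_4$.

**Groups.**

- In each gate, the cells $y,z_1,\dots,z_4$ form a hub. The U-gaps form a lower group, and so do the U′-gaps. These groups have height $1$.
- For consecutive gates of a round, the OUT-gaps of the first and the IN-gaps of the second form a lower group of height $2$, called a *token*.
- In each round, the four cells $u,u'$ of the two gates of register $i$ form an upper group of height $r+2-i$, called an *upper wire*.
- If register $i$ is kept at $j$, the X-gaps of its descending gate in round $j$ and of its ascending gate in round $j+1$ form a *lower wire* of height $i+2$. All other X-gaps are deleted.

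Every cell still has a gap. To check nesting, note that the sites of a group of height $1$ are consecutive, and that a token encloses only U- and U′-gaps. An upper wire encloses only hubs and upper wires of larger registers. A lower wire encloses only gaps of height at most $2$ and lower wires of smaller registers.

**Lemma 7.** *This system has a solution if and only if a run exists.*

*Proof.* In each gate exactly one hub cell is closed. Put $\xi=1$ if it is $y$, $z_1$ or $z_4$, and $\xi=0$ otherwise. The U- and U′-groups determine the status of $u$ and $u'$, and exactly $\xi$ of these two cells are open. If the gate has X-gaps, exactly $1-\xi$ of them are closed.

Let $x^j_i$ be the value of $\xi$ at the ascending gate of register $i$ in round $j$. The upper wire says precisely that the descending gate has $\xi=1-x^j_i$. A lower wire then says that $x^j_i+(1-x^{j+1}_i)=1$, that is, $x^j_i=x^{j+1}_i$.

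A round has $2r$ gates and $2r-1$ tokens. A closed $z$-cell closes exactly one token gap, and a closed $y$ closes none. Thus exactly one $y$ in the round is closed. Its gate has $\xi=1$, so its literal is true and $x^j$ satisfies $C_j$.

Conversely, a run prescribes $\xi$ for every gate. In each round, close $y$ in the gate of one true literal. In earlier gates close $z_4$ if $\xi=1$ and $z_3$ otherwise. In later gates close $z_1$ if $\xi=1$ and $z_2$ otherwise. Set $u$ and $u'$ as the U- and U′-groups require. All groups are then satisfied. ∎

*Proof of Theorem 1.* Apply Lemmas 6 and 7. Consider a vertex in some gate. At most seven groups have sites in this gate, and each has at most two agents covering the vertex. Any other group spanning the gate is a wire of another register. There is at most one such wire per register, and it contributes one agent. At most one fast agent covers the vertex. Hence $w+1\le r+14$.

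All lengths are polynomially bounded and become integers after scaling by a constant. Now subdivide the edges into unit edges. This does not increase the overlap. It also preserves the optimum, since an original edge can always be given entirely to the fastest agent working on it.

An algorithm with time $(2-\varepsilon)^w\operatorname{poly}(n,k)$ would therefore decide $\varphi$ in time $(2-\varepsilon)^p|\varphi|^{O(1)}$. ∎

## 4 Drone Delivery on General Graphs

### 4.1 Prescribing the Intersection Graph

A *port network* is a loopless multigraph on $k$ agents with two additional half-edges $s$ and $t$. Edges and half-edges are called *ports*. Each agent $a$ has a pseudometric $d_a$ on its ports, with values in $\mathbb N\cup\{\infty\}$. Routes are defined as before, with ports in place of vertices.

**Lemma 8.** *Given a port network and an integer $D$ in unary, one can construct in polynomial time a DDT-SP instance with unit lengths and speeds, and a bound $D'$, with the following properties. Its intersection graph is the given multigraph. Its optimum is at most $D'$ if and only if the network has a route of cost at most $D$.*

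*Proof.* Make each port a vertex and put $Z=2k+1$. The area of $a$ consists of its ports and, for any two of them $e\neq f$, a private path with $Z\min\{d_a(e,f),D+1\}+2$ edges. These lengths obey the triangle inequality, and handovers are possible only at ports. A route of cost at most $D$ takes time at most $D'=ZD+2k$. Any other route takes time at least $Z(D+1)>D'$. ∎

### 4.2 A Lower Bound for Bounded Degree

Let $q=\lfloor\Delta/2\rfloor\ge4$. We want an agent with $q$ left ports and $q$ right ports to store one of $q+2$ symbols. It either carries the package across in one of $q$ *lanes*, or makes a turn on the left ($\lambda$), or makes a turn on the right ($\rho$).

The turns must reuse the ports of the lanes, so the triangle inequality permits unintended crossings. We exclude these through the order in which the agents are visited, combined with tolls. As in [13], we encode whole blocks of bits at once.

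**The code.** For an even constant $\mu$, put $b=(q+2)\mu$. Let $\mathcal C$ consist of the words of length $b$ over $\{1,\dots,q,\lambda,\rho\}$ that contain each symbol exactly $\mu$ times. Its size is the largest multinomial coefficient, so
$$(q+2)^b/(b+1)^{q+2}\le|\mathcal C|\le(q+2)^b .$$
For $\gamma=\lfloor\log_2|\mathcal C|\rfloor$ this gives
$$\frac{\gamma}{b+2}\to\log_2(q+2)\quad\text{as }\mu\to\infty. \tag{2}$$
We identify $\{0,1\}^\gamma$ with a subset of $\mathcal C$.

Divide the lanes into three *classes*: forward $\{1,2\}$, backward $\{3,4\}$ and neutral $\{5,\dots,q\}$. Let $N=q\mu$, which is even. Define a sequence of classes $K_1,\dots,K_N$ as follows. The first $4\mu$ terms alternate between forward and backward, starting with forward. The remaining terms are neutral.

For $\alpha\in\mathcal C$, let $i_j(\alpha)$ be the smallest position outside $\{i_1(\alpha),\dots,i_{j-1}(\alpha)\}$ whose symbol lies in $K_j$. This lists all positions that hold lanes. Put
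$$\operatorname{key}(\alpha)=\big(i_1(\alpha),-i_2(\alpha),i_3(\alpha),\dots,-i_N(\alpha)\big).$$
Let $\operatorname{rk}(\alpha)$ be the number of codewords with lexicographically smaller key.

**Link gadgets.** We first work in an auxiliary multigraph with edge costs. A *link gadget* has two terminals, in and out, three further vertices $o_1,o_2,o_3$, and two *bridges* $o_1o_2$ and $o_3\,\mathrm{out}$ of cost $0$.

It also has $b$ *wires*. Wire $i$ has vertices $L_{i,x}$ and $R_{i,x}$ for $x\in[q]$. Any two of its vertices whose lanes lie in the same class are joined by a *wire edge*. The edges $L_{i,x}R_{i,x}$ cost $1$, and the other wire edges cost $2$. The terminals, $o_1$ and the $L$-vertices form the *left side*. The other vertices form the *right side*.

The *tour* of a codeword $\alpha$ starts at in and proceeds as follows.

1. For $j=1,\dots,N$, it crosses wire $i=i_j(\alpha)$ along the edge $L_{i,\alpha_i}R_{i,\alpha_i}$. It goes from left to right if $j$ is odd, and from right to left if $j$ is even.
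2. For each $i$ with $\alpha_i=\lambda$, in increasing order, it goes from $L_{i,1}$ to $L_{i,2}$. Then it takes the bridge from $o_1$ to $o_2$.
3. For each $i$ with $\alpha_i=\rho$, in increasing order, it goes from $R_{i,3}$ to $R_{i,4}$. Then it takes the bridge from $o_3$ to out.

We join these pieces into a path from in to out by new edges of cost $0$, the *cables of $\alpha$*. Each cable lies within one side. Every tour has cost $\kappa=(q+4)\mu$.

**Lemma 9.** *Let $P$ be a path from in to out that uses at most one edge of each wire. Suppose that its left cables all belong to $\alpha$ and its right cables all belong to $\beta$. Then either $\operatorname{rk}(\alpha)>\operatorname{rk}(\beta)$, or the ranks are equal and $P$ costs $\kappa+|\{i:\alpha_i\ne\beta_i\}|$.*

*Proof.* Every vertex meets at most one usable cable. After entering a wire, $P$ must therefore take one wire edge and leave by another usable cable. If $i_j(\alpha)=i_j(\beta)=i$, then only $L_{i,\alpha_i}$ and $R_{i,\beta_i}$ meet usable cables in wire $i$. By induction, $P$ crosses the wires $i_1,i_2,\dots$ in order for as long as the two lists agree.

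Suppose that the lists first differ at an odd index $j$. Then $P$ follows a cable of $\alpha$ to $L_{i,\alpha_i}$, where $i=i_j(\alpha)$. It must leave from some $R_{i,x}$ with $x\in K_j$. The class $K_j$ is not backward, so this cable does not belong to a right turn. Thus $\beta_i\in K_j$, and minimality gives $i_j(\beta)<i_j(\alpha)$.

If the lists first differ at an even index $j$, then $P$ enters wire $i_j(\beta)$ from the right. Now $K_j$ is not forward, so the exit cable does not belong to a left turn. The same argument gives $i_j(\alpha)<i_j(\beta)$. In both cases $\operatorname{key}(\alpha)>\operatorname{key}(\beta)$, and hence $\operatorname{rk}(\alpha)>\operatorname{rk}(\beta)$.

Now suppose that the lists agree. Then $P$ makes all $N$ crossings and pays one extra unit for each lane position with $\alpha_i\neq\beta_i$. At the other $2\mu$ positions both words hold turns. Left and right turns use different classes, so $P$ is forced through every left turn of $\alpha$ and then through every right turn of $\beta$. No wire is used twice, so these two sets of $\mu$ positions are disjoint. Hence $\alpha$ and $\beta$ agree on all turn positions. ∎

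*Proof of Theorem 2.* Split the registers into $\lceil r/\gamma\rceil$ blocks of size $\gamma$, padding the last one. Whenever $C_j$ and $C_{j'}$, with $j<j'$, are consecutive among the clauses involving some block, create a *link* from $j$ to $j'$. Its label in $\{0,1\}^\gamma$ stands for the content of the block at time $j$.

At most six links meet $j$. Call a labeling of them *allowed at $j$* if the blocks of $C_j$ can be given contents that

- satisfy $C_j$,
- equal the labels of their outgoing links, and
- agree with the label of each incoming link, say from $j_0$, on all registers kept at each of $j_0,\dots,j-1$.

A run exists if and only if some labeling of all links is allowed at every $j$.

*The auxiliary graph.* Take a link gadget for each link. For each $j$, take a *selector*: two terminals joined by one parallel *option edge* per allowed labeling. Connect all gadgets in series by edges of cost $0$, in the order selector 1, the links starting at 1, selector 2, and so on. The two ends are $s$ and $t$.

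Suppose an option edge gives the label $\alpha$ to a link.

- If the link is outgoing, the option edge *conflicts* with the link's left cables of all other codewords. It incurs the toll $(\kappa+1)\operatorname{rk}(\alpha)$.
- If the link is incoming, the option edge conflicts with the link's right cables of all other codewords. It incurs the toll $(\kappa+1)(|\mathcal C|-\operatorname{rk}(\alpha))$.

The cost of an option edge is the sum of its tolls. An $s$–$t$ path is *admissible* if it contains no conflicting pair and at most one edge of each wire.

Such a path traverses every gadget and uses one option edge per selector. Suppose these edges give a link the label $\alpha$ at its start and $\beta$ at its end. The link then accounts for
$$(\kappa+1)|\mathcal C|+(\kappa+1)\big(\operatorname{rk}(\alpha)-\operatorname{rk}(\beta)\big)+\text{(cost inside the gadget)}.$$
By Lemma 9, this is at least $D_0=(\kappa+1)|\mathcal C|+\kappa$, with equality only if $\alpha=\beta$. If $\alpha=\beta$, the tour of $\alpha$ attains $D_0$. Thus a run exists if and only if some admissible path costs at most $D=D_0\cdot(\text{number of links})$.

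*The agents.* We turn the auxiliary graph into a port network.

- A wire becomes one agent with $2q$ ports, one leading to each of its vertices. Distances are the costs of the wire edges, and $\infty$ between classes. This is a metric.
- Any other edge becomes a chain of agents. The first has two ports, whose distance is the cost of the edge. It is followed by one agent for each conflict of the edge.
- The agent of a conflict lies on the chains of both edges and has four ports. Its distances are $0$ along each chain and $\infty$ between the chains.
- A vertex becomes a chain of agents with all distances $0$. Each has one external port, leading to an incident non-wire edge, to the wire of the vertex, or to $s$ or $t$.

All degrees are at most $2q\le\Delta$. An admissible path gives a route of equal cost. A route of finite cost gives an $s$–$t$ walk with no conflicting pair and at most one edge per wire. This walk contains an admissible path of no greater cost. Lemma 8 now yields an instance with unit lengths and speeds.

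*The width.* Each link has $b+2$ agents for its wires and bridges. We distribute all other agents into sets $\Gamma_1,\dots,\Gamma_m$. The set $\Gamma_j$ takes the agents of selector $j$ and its conflicts, of the left sides of links starting at $j$, and of the right sides of links ending at $j$. It also takes the series edges after selector $j$ and before selector $j+1$. Its size is bounded in terms of $q$ and $\mu$.

Let bag $j$ consist of $\Gamma_j\cup\Gamma_{j+1}$, where $\Gamma_{m+1}=\emptyset$, and the wires and bridges of all links from some $j_0\le j$ to some $j_1\ge j$. There are at most $\lceil r/\gamma\rceil+3$ such links. This is a path decomposition of width
$$w\le\frac{b+2}{\gamma}\,r+O_{q,\mu}(1).$$
We may assume $\varepsilon<1$. By (2), we can fix $\mu$ so that $(q+2-\varepsilon)^{(b+2)/\gamma}<2$. The reduction is then polynomial, and the assumed algorithm would refute pw-SETH. ∎

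### 4.3 A Matching Tree Decomposition Algorithm

Two observations shrink the tables of [1]. Superfluous cycles never reduce the cost, so connectivity need not be recorded. Moreover, an unfinished trip can be recorded by either of its two ends, and we choose the side with fewer candidates.

Routes with one agent are checked directly. Otherwise, guess the first and last agents and join them by a new edge $e^*$. This edge stands for $s$ at the first agent and for $t$ at the last. Every other edge of the intersection graph stands for its shared vertex, so $d_a(e,f)$ is defined for any two edges at $a$.

We seek an edge set $J\ni e^*$ in which all degrees are $0$ or $2$. Its cost is the sum of $d_a(e,f)$ over all agents $a$ with two edges $e,f\in J$. Every route gives such a set. Conversely, the cycle of $J$ through $e^*$ gives a route of no greater cost.

Add one endpoint of $e^*$ to all bags, and pass to a nice decomposition with introduce-edge nodes [9].

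**States.** Consider a node and an agent $a$ in its bag. Let $P$ be the set of edges at $a$ introduced in the subtree, and $Q$ the set of its other edges. Call $a$ *heavy* if $|P|>|Q|$, and *light* otherwise.

A partial solution is a set $J$ of introduced edges in which every forgotten agent has degree $0$ or $2$. It must contain $e^*$ if $e^*$ has been introduced. Agents of degree $2$ pay their trips. The states of $a$ are:

- $0$ or $2$, meaning that $a$ has this degree in $J$;
- if $a$ is light, an edge $e\in P$, meaning that $e$ is its only edge in $J$;
- if $a$ is heavy, an edge $g\in Q$, meaning that $a$ has exactly one edge $e$ in $J$ and pays $d_a(e,g)$ in advance.

There are at most $\lfloor\deg(a)/2\rfloor+2$ states. For each vector of states, the table stores the minimum cost of a partial solution with these states.

**Transitions.** An introduced agent has state $0$. A forget node minimizes over the states $0$ and $2$. We treat an introduce-edge node as a join with the table of that single edge.

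At a join, let $P_1$ and $P_2$ be the edges at $a$ introduced in the two subtrees, and let $Q$ be the rest. The transitions $(0,0)\to0$, $(2,0)\to2$ and $(0,2)\to2$ are always available and free. Up to exchanging the children, the others are listed below. Here $e\in P_1$, $f\in P_2$ and $g\in Q$, and added costs are in brackets.

| $a$ is | transitions |
|---|---|
| light at the parent | $(e,0)\to e$; $(0,f)\to f$; $(e,f)\to2\ [d_a(e,f)]$ |
| heavy only at the parent | $(e,0)\to g\ [d_a(e,g)]$; $(0,f)\to g\ [d_a(f,g)]$; $(e,f)\to2\ [d_a(e,f)]$ |
| heavy at child 1 | $(g,0)\to g$; $(0,f)\to g\ [d_a(f,g)]$; $(f,f)\to2$ |

A partial solution with given states at the parent splits uniquely into partial solutions and states at the children. Conversely, any two compatible partial solutions combine. So the recurrence is correct, and it counts each partial solution exactly once.

Let $I_1,I_2,I_3$ be the sets of edge states of $a$ at the two children and at the parent. In all three cases,
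$$|I_i|\le\deg(a)/2\qquad\text{and}\qquad|I_1|+|I_2|+|I_3|\le\deg(a). \tag{3}$$
Over the $(\min,+)$ semiring, the transitions of $a$ form a tensor
$$T_a=x_0y_0z_0+x_2y_0z_2+x_0y_2z_2+z_2\,\mathbf x^{\top}M_{12}\mathbf y+y_0\,\mathbf x^{\top}M_{13}\mathbf z+x_0\,\mathbf y^{\top}M_{23}\mathbf z. \tag{4}$$
The vectors $\mathbf x,\mathbf y,\mathbf z$ are indexed by $I_1,I_2,I_3$, and the matrices hold the transition weights. The join evaluates $\bigotimes_aT_a$ on the two child tables.

We use Yates's algorithm; see Brand et al. [6] for this approach to joins. Suppose that each $T_a$ is a sum of $R_a$ products of three linear forms, where $R_a$ is at least the number of states. Apply the $x$-forms to the first table one coordinate at a time, and the $y$-forms to the second. Multiply the results entrywise and apply the transposed $z$-forms. Over any commutative semiring this takes $\prod_aR_a$ operations, up to a polynomial factor.

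*Proof of Theorem 3.* Split the three matrix terms of (4) according to the indices in $I_1$, $I_3$ and $I_2$, respectively. By (3), we may take $R_a=\deg(a)+3$. The edge $e^*$ affects the running time only by a polynomial factor. This proves (a).

In a path decomposition, every join adds a single edge and changes the states of only its two endpoints. The time is then the table size times a polynomial. This proves (b) for path decompositions.

For integer travel times we count solutions over $\mathbb C$. There, (3) implies that $T_a$ is a limit of restrictions of the Coppersmith–Winograd tensor, which lets us take $R_a=\lfloor\Delta/2\rfloor+2$ for all but two agents. This remaining case of (b) is proved in Appendix A. ∎

### 4.4 Treewidth Alone

*Proof of Theorem 4.* Suppose we are given families $\mathcal S_1,\dots,\mathcal S_p$, each with $N$ subsets of $[m]$. We must decide whether one set can be chosen from each family so that the chosen sets cover $[m]$.

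Create agents $a_{i,j}$ for $i\in[p+1]$ and $0\le j\le m$, and agents $y_{i,j},z_{i,j}$ for $i\in[p]$ and $j\in[m]$. We add the following *tracks*, each a path of new ports.

- For $i\in[p]$ and $S\in\mathcal S_i$, a track visits $a_{i,0},a_{i,1},\dots,a_{i,m}$. Between $a_{i,j-1}$ and $a_{i,j}$ it passes through $y_{i,j}$ if $j\in S$, and through $z_{i,j}$ otherwise.
- For $i\in[p]$ and $j\in[m]$, a track visits $a_{p+1,j-1},z_{i,j},a_{p+1,j}$.

For $i\in[p]$, join $a_{i,m}$ to $a_{i+1,m}$ if $i$ is odd, and $a_{i,0}$ to $a_{i+1,0}$ if $i$ is even. Attach $s$ to $a_{1,0}$, and attach $t$ to the free end of row $p+1$. Discard agents without ports.

At the agents $a_{i,0}$, $a_{i,m}$ and $a_{p+1,j}$, all ports form one class. At every other agent, the two ports of each track form a class. To build an agent's area, join each class to a private vertex by edges of length $0$. Join these private vertices to a private center by edges of length $1$. The graph has size $O(pmN)$, and $k=O(pm)$.

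A route of cost $0$ follows one complete track in each of the first $p$ rows, which selects sets $S_1,\dots,S_p$. To traverse the last row, it then needs an unused agent $z_{i,j}$ for every $j$. Since $z_{i,j}$ is unused exactly when $j\in S_i$, the optimum is $0$ if and only if a cover exists.

The bags
$$\{a_{1,j},\dots,a_{i,j},\ a_{i,j-1},\dots,a_{p+1,j-1},\ a_{p+1,j},\ y_{i,j},\ z_{i,j}\},$$
ordered lexicographically by $(j,i)\in[m]\times[p]$, form a path decomposition of width $p+4$.

Taking every family to be the closed neighborhoods of a graph gives a reduction from Dominating Set, which is W[2]-hard [9].

For the SETH bound we follow [15]. Let $p=w-4\ge2$ and assume $\varepsilon\le1$. Split the $\nu$ variables of a formula into $p$ equal groups. For each assignment to group $i$, let $\mathcal S_i$ contain the set of clauses it satisfies. Then $N=2^{\lceil\nu/p\rceil}$, and the assumed algorithm decides satisfiability in time $2^{(1-\varepsilon/p)\nu}m^{O(1)}$. ∎

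## 5 Concluding Remarks and Future Work

Under pw-SETH, the base $2$ of [1] is optimal on paths. For $\Delta\ge8$, the optimal base on general graphs is $\lfloor\Delta/2\rfloor+2$ in both settings of Theorem 3(b). Without the degree bound, no FPT algorithm in $w$ achieves a finite approximation ratio unless FPT = W[2].

Two gaps remain. Lemma 9 needs four lanes to keep left and right turns apart, so we do not determine the base for $\Delta\le7$. For tree decompositions with arbitrary travel times and $\Delta\ge8$, we place the base only between $\lfloor\Delta/2\rfloor+2$ and $\Delta+3$. It would also be interesting to obtain tight bounds for fixed starting positions.

## A Joins for Integer Travel Times

A complex tensor has *border rank* at most $R$ if it is a limit of sums of $R$ products of linear forms. These tensors form a Zariski closed set, and linear substitutions do not increase border rank [7]. Coppersmith and Winograd [8] showed that
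$$\sum_{i=1}^q(X_iY_iZ_0+X_iY_0Z_i+X_0Y_iZ_i)+X_0Y_0Z_{q+1}+X_{q+1}Y_0Z_0+X_0Y_{q+1}Z_0$$
has border rank at most $q+2$.

**Lemma 10.** *Let $q\ge1$. If $|I_1|,|I_2|,|I_3|\le q$ and $|I_1|+|I_2|+|I_3|\le2q+1$, then every complex tensor of the form (4) has border rank at most $q+2$.*

*Proof.* Suppose first that $M_{ij}=F_iF_j^\top$ for matrices $F_i\in\mathbb C^{I_i\times q}$. In the Coppersmith–Winograd tensor, substitute $F_1^\top\mathbf x$, $F_2^\top\mathbf y$ and $F_3^\top\mathbf z$ for the variables with indices $1,\dots,q$. Also set
$$(X_0,Y_0,Z_0)=(x_0,y_0,z_2),\qquad(X_{q+1},Y_{q+1},Z_{q+1})=(x_2,y_2,z_0).$$
The result is (4).

By Zariski closedness, it remains to show that such triples $(M_{12},M_{13},M_{23})$ contain a nonempty open set. This holds if the map $(F_1,F_2,F_3)\mapsto(F_iF_j^\top)_{i<j}$ has a surjective differential at one point. We verify this by a stress argument, a standard tool in matrix completion [16].

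Let the rows of each $F_i$ be distinct unit vectors. Since $\sum_i(q-|I_i|)\ge q-1$, we can choose them so that at most one unit vector occurs in all three matrices. A functional $(\Omega_{12},\Omega_{13},\Omega_{23})$ that vanishes on the image of the differential satisfies
$$\Omega_{12}F_2+\Omega_{13}F_3=0,\qquad\Omega_{12}^\top F_1+\Omega_{23}F_3=0,\qquad\Omega_{13}^\top F_1+\Omega_{23}^\top F_2=0 .$$
Put $S=F_1^\top\Omega_{12}F_2$. Multiplying the three equations on the left by $F_1^\top$, $F_2^\top$ and $F_3^\top$ gives, in turn,
$$F_1^\top\Omega_{13}F_3=-S,\qquad F_2^\top\Omega_{23}F_3=-S^\top,\qquad S+S^\top=0 .$$
The rows of $S$ lie in the row space of $F_2$ by definition. They lie in that of $F_3$ by the first identity, and in that of $F_1$ by the third. Hence $S$ is skew-symmetric of rank at most $1$, so $S=0$. Since each $F_i$ has full row rank, all $\Omega_{ij}$ vanish. ∎

*Proof of Theorem 3(b) for integer travel times.* Let all travel times be at most $W$. Let $E$ be the edge set of the intersection graph, including $e^*$, and put $\zeta=2^{|E|+1}$. Run the recurrence of Section 4.3 over $(+,\times)$, replacing each cost $c$ by $\zeta^c$.

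The root value is $\sum_J\zeta^{\operatorname{cost}(J)}$. There are fewer than $\zeta$ sets $J$, so the position of the lowest nonzero digit in base $\zeta$ is the optimum. All table and tensor entries are integers of size at most $B=\zeta^{kW+1}$, which has polynomially many bits.

Let $q=\lfloor\Delta/2\rfloor$. By (3) and Lemma 10, $T_a$ has border rank at most $R_a=q+2$. For the two endpoints of $e^*$ we take $R_a=q+3$.

Given a rational $0<\delta\le1$, we compute a sum of $R_a$ products of linear forms within Euclidean distance $\delta$ of $T_a$. The unknowns are the real and imaginary parts of the coefficients, and their number is constant because $\Delta$ is fixed. The requirement is a satisfiable strict polynomial inequality of degree $6$. For a fixed degree and a fixed number of variables, a rational solution of such an inequality can be found in time polynomial in its bit length [3].

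Apply Yates's algorithm to these approximations, using exact arithmetic in $\mathbb Q(\mathrm i)$. A bag has at most $k$ agents, so each output differs from the true integer by at most
$$(\Delta+3)^{2k}\,B^2\,k\delta\,(B+1)^k .$$
This is below $1/2$ for some $\delta$ with polynomially many bits, and rounding then recovers the exact table. All intermediate numbers have polynomial bit length. The total time is $(q+2)^w\operatorname{poly}(n,k,W)$. ∎
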